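# The duel method: A line search whose cost is additive in the number of lines and in the precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radar, next-break-point and golden section methods maximize the lower envelope of $n$ lines by going through all the lines at every iteration. We ask how much of this work is needed. We propose the *duel method*, which compares one rising piece with one falling piece at a time and treats a misleading comparison as a lie in a binary search. Given $p$ nondecreasing and $q$ nonincreasing pieces on $[0,1]$, it locates the maximum to within $\varepsilon$ with $(1+\delta)(\sqrt p+\sqrt q)^2+O(\delta^{-3}\log(1/\varepsilon))$ evaluations of single pieces. The leading term amounts to at most two evaluations of the envelope. We prove that it is asymptotically optimal among deterministic methods when the pieces are concave functions given by oracles. For read-only lines with integer coefficients bounded by $W$, the method finds the exact maximizer in time $O(n)+(\log W)^{O(1)}$ with a constant number of words of memory. In fixed dimension, a lower envelope of $n$ concave functions that takes values in $[0,1]$ on the unit cube can be maximized there to accuracy $\varepsilon$, deterministically, with $O(n+\log^4(1/\varepsilon))$ evaluations of pieces and their supergradients.

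**Keywords:** Piecewise linear concave function, line search, radar method, search with lies, cutting plane method, limited workspace.

## 1 Introduction

This paper is about the total work needed to maximize a one-dimensional piecewise linear concave (OPLC) function, given as the lower envelope of $n$ lines.

Our point of departure is the radar method of Beltran-Royo [Bel07]. It separates the lines of positive slope from the others, and follows an active positive line until it meets a line of the second class. Like the next-break-point and golden section methods, it is deterministic, leaves the data untouched and stores only a few numbers. All three methods make a full pass over the lines at each iteration, as do the more recent line searches of [OH23].

The tests in [Bel07] take up to 14 radar iterations and about 38 golden section iterations, and no constant bounds these counts. For example, take the zero line and the tangents to $-(1-\alpha)^2$ at the points $1-2^{-i}$, $i=0,\dots,n-2$. The radar method visits all these points.

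We ask whether the number of lines and the number of iterations have to be multiplied at all. In other words, can a whole line search cost only a bounded number of passes? It can, and the separation of the lines by the sign of their slope determines the constant. We prove the following.

- With $p$ rising and $q$ falling pieces, precision $\varepsilon$ costs $(1+\delta)(\sqrt p+\sqrt q)^2+O(\delta^{-3}\log(1/\varepsilon))$ evaluations of single pieces (Theorem 1). Note that $n\le(\sqrt p+\sqrt q)^2\le 2n$.
- For concave pieces given by oracles, large $n$ and small $\varepsilon$, no deterministic method improves the leading term (Theorem 2).
- For lines with integer coefficients bounded by $W$, the exact maximizer is found in time $O(n)+(\log W)^{O(1)}$ with $O(1)$ words of workspace (Theorem 3).
- In fixed dimension, $O(n+\log^4(1/\varepsilon))$ evaluations suffice for concave pieces whose envelope takes values in $[0,1]$ on the unit cube (Theorem 4). Hence linear programs in fixed dimension with read-only integer data are solved deterministically in time $O(n)+(\log W)^{O(1)}$ with $(\log W)^{O(1)}$ words (Corollary 1).

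The closest earlier work concerns a one-sided problem. Rivest et al. [RMK+80] showed that finding the least root of several increasing functions is equivalent to a search with one-sided lies. Gao et al. [GGK+93] found the maximum of $n$ hidden elements of a finite universe $U$ with $\Theta(n+\log|U|)$ unary tests. Our Lemma 2 is a two-sided version of the first reduction. Given that lemma, a bound $O(n+\log(1/\varepsilon))$ could also be obtained by known techniques for searching with lies [BK93]. The weights we use go back to Horstein [Hor63] and Berlekamp [Ber64]. To our knowledge the two-sided reduction, the sharp constant and Theorems 3 and 4 are new.

The crossings of rising with falling lines also form a matrix whose saddle point is the maximizer. Our choice of pieces resembles the heap and staircase procedures for strict saddle points [BCF+91, DHJ+24], a problem now solved in deterministic linear time [Dal26]. Those algorithms use exact crossings and linear memory.

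For lines, and for linear programs in fixed dimension, linear time with linear memory is classical [Meg83, Dye84, Meg84]. On read-only data, Chan and Chen [CC07] obtain linear time with workspace $n^\delta$, or with logarithmic workspace and randomization. The deterministic algorithms of [DNR12, DNR15] use polylogarithmic workspace and superlinear time. These results hold for real data, whereas our time bounds need integer data. We also use random access, since $r$ sequential passes require space $\Omega(n^{1/2r}/r^3)$ for linear programs in two variables [AKZ19].

For general concave pieces in fixed dimension, the best deterministic bound we know is $O(n\log(1/\varepsilon))$, given by the center of gravity method [Lev65, New65]. Clarkson's sampling [Cla95] avoids the product with random bits. Its derandomization [CM96] needs a range space of bounded VC-dimension, which arbitrary concave pieces do not provide.

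Section 2 fixes the notation and section 3 describes the method. Section 4 contains its analysis and the lower bound. Several variables are treated in section 5, and section 6 concludes.

## 2 Statement of the problem

Let $f(\alpha)=\min_{j\in J}r_j(\alpha)$ on $[0,1]$, where a partition $J=J^+\cup J^-$ is given. The pieces indexed by $J^+$ are nondecreasing (*rising*) and those indexed by $J^-$ are nonincreasing (*falling*). We write $p=|J^+|\ge1$, $q=|J^-|\ge1$, $n=p+q$ and

$$P=\min_{i\in J^+}r_i,\qquad N=\min_{j\in J^-}r_j .$$

A piece can be a line, the lower envelope of a block of lines, or any other monotone function. A piece may be identically $+\infty$ (an empty block), as long as $P$ and $N$ are finite. Throughout, $0<\varepsilon\le1/2$.

**Definition 1** An *evaluation* computes one piece at one point. A *pass* is an amount of $n$ evaluations, the cost of one value of $f$.

**Definition 2** A *bracket* is an interval $[l,u]\subset[0,1]$ on which $f$ has the same supremum as on $[0,1]$.

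The problem is to find a bracket of length at most $\varepsilon$.

## 3 The duel method

Take a rising piece $r_i$ and a falling piece $r_j$. If $r_i(\alpha)<r_j(\alpha)$, this pair suggests moving to the right. The suggestion may be wrong for $f$. However, it proves that $r_j$ lies above $P$ on $[0,\alpha]$, so $r_j$ need not be consulted there again. Thus each piece can mislead us only once.

The method keeps a *mark* for each piece, and a weight $w$ on $[0,1]$ that is reduced wherever the comparisons point away. Fix an integer $k\ge2$ and put

$$\theta^*=\frac{\sqrt q}{\sqrt p+\sqrt q},\qquad \theta=\frac{\lceil (k-1)\theta^*\rceil}{k},\qquad \beta_-=1-\frac1{k^3\theta},\qquad \beta_+=1-\frac1{k^3(1-\theta)} .$$

Then $1/k\le\theta\le1-1/k$, $\theta\ge(1-1/k)\theta^*$ and $1-\theta\ge(1-1/k)(1-\theta^*)$. Consequently

$$S:=\frac q\theta+\frac p{1-\theta}\le\frac k{k-1}(\sqrt p+\sqrt q)^2. \tag{1}$$

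**Duel method**

Step 1. *Initialization:* Set $w\equiv1$, $\lambda_j=0$ for $j\in J^-$, and $\rho_i=1$ for $i\in J^+$.

Step 2. *Choose the abscissa:* Find $\alpha$ with $\int_0^\alpha w=\theta\int_0^1w$.

Step 3. *Play $k$ duels at $\alpha$:* In each duel take $i\in J^+$ with the largest $\rho_i$ and $j\in J^-$ with the smallest $\lambda_j$.

- If $r_i(\alpha)<r_j(\alpha)$, the answer is *right*. Replace $\lambda_j$ by $\max(\lambda_j,\alpha)$ and multiply $w$ by $\beta_-$ on $[0,\alpha]$.
- Otherwise the answer is *left*. Replace $\rho_i$ by $\min(\rho_i,\alpha)$ and multiply $w$ by $\beta_+$ on $[\alpha,1]$.

Step 4. *Stopping criterion:* Let $l=\min_j\lambda_j$ and $u=\max_i\rho_i$. If $u-l\le\varepsilon$, return $[l,u]$. Otherwise go to Step 2.

**Remark 1** We call Steps 2 to 4 a *round*. A right answer does not affect the marks $\rho$, so the next duel of the round keeps the same rising piece and its value. After a left answer it keeps the falling piece. Hence a round costs at most $k+1$ evaluations. Apart from this convention, ties are broken arbitrarily.

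## 4 Complexity issues

### 4.1 Number of evaluations

**Lemma 1** (Validity) *If $l>0$, then $P<N$ on $[0,l]$. If $u<1$, then $P\ge N$ on $[u,1]$. Hence $l\le u$ and $[l,u]$ is a bracket.*

**Proof:** If $l>0$, every mark $\lambda_j$ was set by a right answer, so $r_j(\lambda_j)>P(\lambda_j)$. By monotonicity $r_j>P$ on $[0,\lambda_j]$, which contains $[0,l]$. This proves the first claim, and the second is symmetric. If $l>u$, the two claims contradict each other at $l$. Finally, $f$ is nondecreasing on $[0,l]$ and nonincreasing on $[u,1]$. ■

**Lemma 2** (Few lies) *Suppose that $l<\gamma<u$ after some round. Then so far there have been fewer than $q$ right answers at abscissae $\alpha\ge\gamma$, and fewer than $p$ left answers at abscissae $\alpha\le\gamma$.*

**Proof:** The smallest of the marks $\lambda_j$ never decreases, so it has always been less than $\gamma$. A right answer at $\alpha\ge\gamma$ therefore raises one mark from below $\gamma$ to at least $\gamma$. This can happen once for each mark, and it has not happened to the mark equal to $l$. The left answers are treated in the same way. ■

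**Theorem 1** *For any $p$ rising and $q$ falling pieces, the duel method returns a bracket of length at most $\varepsilon$ after at most*

$$\Big(\frac k{k-1}\Big)^3(\sqrt p+\sqrt q)^2+3k^3\ln\frac1\varepsilon+k+1$$

*evaluations.*

**Proof:** Suppose that the method has not stopped after $R$ rounds, and let $\Omega=\int_0^1w$. By Lemma 2, $w\ge\beta_-^q\beta_+^p$ on $(l,u)$, an interval longer than $\varepsilon$. Both $1-\beta_-$ and $1-\beta_+$ are at most $k^{-2}$, and $-\ln(1-x)\le x/(1-k^{-2})$ for $0\le x\le k^{-2}$. Hence

$$-\ln\Omega\le\ln\frac1\varepsilon+\frac S{k^3-k}. \tag{2}$$

For the same $x$ and an integer $0\le b\le k$ we have $(1-x)^b\le1-bx+b^2x^2\le1-(1-1/k)bx$. A round with $b$ right answers therefore multiplies $\Omega$ by

$$\theta\beta_-^b+(1-\theta)\beta_+^{k-b}\le1-\Big(1-\frac1k\Big)\frac{b+(k-b)}{k^3}=1-\frac{k-1}{k^3}.$$

Together with (2), this gives

$$R\le\frac{k^3}{k-1}\Big(\ln\frac1\varepsilon+\frac S{k^3-k}\Big).$$

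The total number of rounds exceeds this bound by at most one. By Remark 1, the number of evaluations is at most $\frac{k^2}{(k-1)^2}S+3k^3\ln(1/\varepsilon)+k+1$. We conclude by (1) and Lemma 1. ■

Taking $k$ of order $1/\delta$ gives the bound announced in the introduction.

### 4.2 Optimality of the leading term

We now let an evaluation return the tangent line as well as the value. A *configuration* $(I,A,B)$ consists of a closed interval $I\subset[0,1]$ and two $C^2$ functions on $[0,1]$ with negative second derivatives. We require that $A$ have positive derivative, that $B$ have negative derivative, and that they cross at an interior point $z$ of $I$.

**Lemma 3** *For each configuration $(I,A,B)$ and each integer $h\ge1$, there are $h$ configurations $(\tilde I,\tilde A,B)$, called right children, with these properties:*

*a) The intervals $\tilde I$ are pairwise disjoint and contained in $I$.*

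*b) $\tilde A\le A$, and $A-\tilde A$ is supported in the interior of $I$.*

*c) The crossing point of $\tilde A$ and $B$ differs from $z$.*

*Symmetrically, there are $h$ left children $(\tilde I,A,\tilde B)$.*

**Proof:** Take a smooth $\psi\ge0$ supported in the interior of $I$, with $\psi(z)>0$. For small $t>0$, the function $A-t\psi$ has positive first and negative second derivative. It crosses $B$ at a point $z_t>z$, and $z_t\to z$ as $t\to0$. Choose $h$ distinct points $z_t$ in the interior of $I$, and small disjoint intervals around them. ■

**Theorem 2** *For each $\delta>0$ there are $\varepsilon_0>0$ and $n_0$ with the following property. If $p,q\ge1$ and $p+q\ge n_0$, every deterministic method that finds brackets of length at most $\varepsilon_0$ needs at least $(1-\delta)(\sqrt p+\sqrt q)^2$ evaluations in the worst case. This holds even if every piece is a strictly monotone OPLC function and evaluations return an active line.*

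**Proof:** Fix a small $\gamma\in(0,1/4)$. Let $n\ge\gamma^{-2}$ and put

$$\sigma=\lceil\gamma^2n\rceil\le2\gamma^2n,\qquad h=\lceil2\gamma^{-3/2}\rceil,\qquad D=\lceil2\gamma^{-2}\rceil .$$

Start from $I=[0,1]$, $A=-(2-\alpha)^2$, $B=-(1+\alpha)^2$, and apply Lemma 3 repeatedly to build a tree of depth $D+1$. This finite tree depends only on $\gamma$. Let $\varepsilon_0$ be smaller than every distance between the crossing points of a configuration and of one of its children.

*The adversary.* We first use smooth pieces. The adversary descends the tree in stages. Each piece is either *live* or *frozen*, and initially all are live. A live piece equals the current $A$ or $B$, and has not been evaluated in the current $I$ before the current stage. A frozen piece keeps the function that it had when it was frozen, which lies on or above the current $A$ or $B$. Let $x$ and $y$ be the numbers of live rising and falling pieces. They will remain positive, so $f=\min(A,B)$, with unique maximizer $z$.

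The method cannot stop while some live piece has not been evaluated in the current stage. Indeed, replacing that piece by the function $\tilde A$ or $\tilde B$ of a child changes no past answer, and moves the maximizer by more than $\varepsilon_0$.

If $x,y\ge\gamma n$, a stage lasts $\sigma$ evaluations. As $\sigma\le2\gamma\min(x,y)$, the method cannot stop during it. Suppose that $a$ live rising pieces and $b$ live falling pieces are evaluated, so that $a+b\le\sigma$.

To *move right*, the adversary picks a right child whose interval $\tilde I$ received at most $\sigma/h$ evaluations in this stage. It freezes the $a$ rising pieces, and the live falling pieces that were evaluated in $\tilde I$. The remaining live rising pieces become $\tilde A$. All past answers stay valid, $x$ drops by $a$, and $y$ drops by at most $\sigma/h$. A move to the left is symmetric.

*The potential.* Let $V(x,y)=(\sqrt x+\sqrt y)^2$. Its partial derivatives $V_x=1+\sqrt{y/x}$ and $V_y=1+\sqrt{x/y}$ satisfy

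$$\frac1{V_x}+\frac1{V_y}=1 .$$

Hence $aV_x\le a+b$ or $bV_y\le a+b$. The adversary moves right in the first case and left otherwise.

During a move, $x$ and $y$ keep at least a fraction $1-2\gamma$ of their values. So each partial derivative grows by a factor of at most $(1-2\gamma)^{-1/2}$. Moreover, $V_x,V_y\le2\gamma^{-1/2}$ at the start of the stage. Thus a stage decreases $V$ by at most

$$(1-2\gamma)^{-1/2}\Big(\sigma+2\gamma^{-1/2}\frac\sigma h\Big)\le\kappa\sigma,\qquad \kappa:=\frac{1+\gamma}{\sqrt{1-2\gamma}} .$$

If $D$ stages are completed, the method has made $D\sigma\ge2n\ge V(p,q)$ evaluations. Otherwise we reach $\min(x,y)<\gamma n$ earlier. The adversary then starts a last stage of unlimited length, in which the method must evaluate all $x+y\ge V(x,y)-2\sqrt\gamma\,n$ live pieces. Since $n\le V(p,q)$, the total is at least

$$\frac{V(p,q)-V(x,y)}\kappa+V(x,y)-2\sqrt\gamma\,n\ge\Big(\frac1\kappa-2\sqrt\gamma\Big)V(p,q).$$

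For small $\gamma$ this is the required bound.

*Piecewise linear pieces.* In each instance used above, replace every piece by the lower envelope of its tangents at the points where it was evaluated and at the maximizer of that instance. The answers do not change. Neither does the unique maximizer, because a rising and a falling tangent pass through the optimal point of the graph. ■

Theorems 1 and 2 show that the deterministic complexity is $(1+o(1))(\sqrt p+\sqrt q)^2$ when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n)$. This is two passes when $p=q$, and one pass when $q=o(p)$. The lower bound concerns pieces known through an oracle. It does not apply to single lines with unlimited memory, since these can simply be read once.

### 4.3 Exact line search in constant workspace

Let the lines $r_j(\alpha)=a_j\alpha+b_j$, $\alpha\in\mathbb R$, have integer coefficients of absolute value at most $W\ge2$. Suppose that $p\ge1$ slopes are positive and $q\ge1$ are not. The lines are stored in a read-only array. A *word* has $\Theta(\log(nW))$ bits, and arithmetic on words takes unit time.

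**Theorem 3** *Fix $\delta>0$. The smallest maximizer $\alpha^*$ of $f$ can be computed exactly and deterministically in time $O(n)+(\log W)^{O(1)}$, with $O(1)$ words of workspace. The number of times a line is read is at most*

*a) $(1+\delta)(\sqrt p+\sqrt q)^2+O(\log W)$, if the positive lines are stored first and $p$ is given;*

*b) $(4+\delta)n+O(\log W)$, for an arbitrary order.*

*The hidden constants depend on $\delta$.*

**Proof:** The point $\alpha^*$ is the root of the strictly increasing function $P-N$. It is the crossing of two lines, so it lies in $[-2W,2W]$ and has denominator at most $2W$. Map this interval onto $[0,1]$ and take $\varepsilon=1/(20W^3)$. By Lemma 1, the final bracket contains $\alpha^*$, and in the original scale its length is at most $1/(5W^2)$. So $\alpha^*$ is the only fraction in it with denominator at most $2W$, and is a convergent of the continued fraction of its midpoint.

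*Blocks.* Let $L=\lceil\log_2W\rceil$ and $s=\lceil n/(k^4L)\rceil$. In case a), cut each class into consecutive blocks of at most $s$ lines. Apply the duel method with the envelopes of the blocks as pieces. By Theorem 1, the number of readings is at most

$$\Big(\frac k{k-1}\Big)^3(\sqrt p+\sqrt q+2\sqrt s)^2+O(sk^3L)=\big(1+O(1/k)\big)(\sqrt p+\sqrt q)^2+O(k^3L).$$

In case b), cut the whole array into blocks, and let each block supply one rising and one falling piece. The same estimate holds with $n$ in place of $p$ and of $q$. Now fix $k$ large in terms of $\delta$. There are $O(L)$ blocks and $O(L)$ duels.

We store only the string of answers, which has $O(L)$ bits. It remains to recover the abscissae and the marks from it.

*Abscissae.* Let $F_t$ be the normalized distribution function of $w$ before round $t=0,1,\dots$ Then $F_0$ is the identity and $F_{t+1}=\varphi_t\circ F_t$. Here $\varphi_t$ is the increasing bijection of $[0,1]$ that is linear on $[0,\theta]$ and on $[\theta,1]$, with slopes proportional to $\beta_-^b$ and $\beta_+^{k-b}$, where $b$ is the number of right answers in round $t$. As in posterior matching [SF11], the abscissa of round $t$ is

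$$\varphi_0^{-1}\circ\dots\circ\varphi_{t-1}^{-1}(\theta).$$

The coefficients of these maps belong to a finite set of rationals depending only on $k$. So every abscissa has $O(L)$ bits and can be recomputed within $O(L)$ bits of workspace. In particular, evaluating a line takes $O(1)$ word operations.

*Marks.* Suppose that there are $q'$ falling blocks. Create one *item* of value $0$ for each of them, owned by that block. Each right answer at $\alpha$ creates a further item of value $\alpha$. Its owner is defined to be the owner of the $q'$-th largest earlier item, with ties between values broken by order of creation.

By induction, the $q'$ largest items have distinct owners, and their values are the marks of those owners. Hence $l$ is the value of the $q'$-th largest item, and its owner is the block to use next. The $q'$-th largest item of any initial segment can be found by counting, recomputing values when needed. Its owner is found by following the definition backwards until an initial item is reached. This needs $O(1)$ counters and $L^{O(1)}$ time. The rising blocks are treated symmetrically. ■

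## 5 Several variables

We now fix the dimension $d$, and all hidden constants may depend on it. Let $r_1,\dots,r_n$ be concave functions on $\mathbb R^d$, and suppose that $0\le f\le1$ on $X=[0,1]^d$. Write $f^*=\max_Xf$. An evaluation returns the value and a supergradient of one piece.

There are no longer two classes of pieces. Instead we run a cutting plane method for $T$ steps and examine only a few pieces at each step. The examinations are arranged so that a central point of the iterates lies below every piece.

Put $m=d+2$. The centerpoint theorem [Rad46] states that every finite measure on $\mathbb R^{d+1}$ has a *centerpoint*, that is, a point such that each closed halfspace containing it carries at least a fraction $1/m$ of the mass.

### 5.1 A schedule for the pieces

We use the following partition theorem [Mat92]. Let $Y\subset\mathbb R^m$ be finite and let $2\le s<|Y|$. Then $Y$ can be partitioned into classes with between $s$ and $2s$ points, each enclosed in a relatively open simplex, so that any hyperplane crosses at most $C_0(|Y|/s)^{1-1/m}$ of the simplices. Here $C_0\ge1$ depends only on $m$, and to cross means to meet without containing. The next lemma is a consequence of a kind known as an Mnet [MR17].

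**Lemma 4** *There is a constant $C$ with the following property. Let $Y\subset\mathbb R^m$, $|Y|\le T$ and $0<\nu\le1$. Then there are at most $C\nu^{-m}$ subsets of $Y$, each of size at least $\nu^mT/C$, such that any intersection of three closed halfspaces with at least $\nu T$ points of $Y$ contains one of these subsets.*

**Proof:** We may assume $|Y|\ge\nu T$. Let $C=2(7C_0)^m$ and $s=\lfloor2\nu^mT/C\rfloor$. If $s<2$, take the singletons. Otherwise take the classes of the partition theorem. The classes whose simplices are crossed by one of three given hyperplanes contain at most $6C_0T(s/T)^{1/m}<\nu T$ points. So the intersection contains a point of an uncrossed class, and hence that whole class. ■

Consider now a process with times $t=0,\dots,T-1$. At time $t$ we choose a set $S_t$ of pieces. Only afterwards are we told whether $t$ is *accepted* and, if so, given a point $y_t\in\mathbb R^{d+1}$. We want each piece to see a net, in the sense of [HW87], of the accepted points, with no exceptions.

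**Lemma 5** (Schedule) *Fix $0<\mu\le1$ and let $T\ge5$ be prime. There is a deterministic rule for choosing the sets $S_t$ such that, whatever the process does:*

*a) If a closed halfspace contains $y_t$ for at least $\mu T$ accepted times, then for every piece $j$ one of these times has $j\in S_t$.*

*b) $\sum_t|S_t|=O(n+T^4)$, with a constant depending only on $d$ and $\mu$.*

**Proof:** Divide the pieces into $T^4$ blocks of size at most $\lceil n/T^4\rceil$. Index the blocks by the polynomials $\pi$ of degree at most three over $\mathbb Z/T\mathbb Z$, whose values we identify with $0,\dots,T-1$. For $h\ge1$ put

$$\mu_h=\mu2^{-h-1},\qquad D_h=\lceil2^h\mu_h^{-3m}\rceil,\qquad \Gamma_h(\pi)=\{t:\pi(t)<D_h\}.$$

Each block has a *level*, initially $1$. A block $\pi$ of level $h$ is included in $S_t$ if and only if $t\in\Gamma_h(\pi)$. After each step, consider the accepted times of the period during which $\pi$ has had its present level $h$. Raise the level by one if some closed halfspace contains $y_t$ for at least $\mu_hT$ of these times, and none of the times in question belongs to $\Gamma_h(\pi)$.

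(a) Let $H$ be a closed halfspace that contains no accepted point at which $\pi$ was included. If $D_h\ge T$, the block is always included at level $h$, so this period puts no point in $H$. If $D_h<T$, then $\mu_hT>1$. In that case the period puts fewer than $\mu_hT$ points in $H$ before its last step, and so fewer than $2\mu_hT$ in all. Summing over $h$, we find fewer than $\mu T$ accepted points in $H$.

(b) When the process has ended, let $Y=\{(y_t,t):t\text{ accepted}\}\subset\mathbb R^m$. Fix $h$ with $D_h<T$, since no block leaves any other level. Apply Lemma 4 to $Y$ with $\nu=\mu_h$. The product of a halfspace and a time interval is an intersection of three halfspaces. So if $\pi$ left level $h$, then $\Gamma_h(\pi)$ misses the time set $M$ of one of the subsets in that lemma.

We count the polynomials that miss a given $M$. For uniformly distributed $\pi$, the values $\pi(t)$ are uniform and four-wise independent. Hence $Z=|M\cap\Gamma_h(\pi)|$ has mean $\zeta=|M|D_h/T\ge D_h\mu_h^m/C$, and $\mathbb E(Z-\zeta)^4\le\zeta+3\zeta^2$. It follows that $Z=0$ for at most a fraction $4/\zeta^2$ of the polynomials (this is trivial if $\zeta<1$). This count is valid for every $M$, so it does not matter that $Y$ depends on our choices. The fraction of blocks that leave level $h$ is therefore at most

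$$C\mu_h^{-m}\cdot\frac{4C^2}{D_h^2\mu_h^{2m}}\le\frac{4C^3}{2^hD_h}. \tag{3}$$

The sets $\Gamma_h(\pi)$ increase with $h$, and a nonconstant $\pi$ takes each value at most three times. So a nonconstant block with final level $h$ is included at most $3D_h$ times. The constant polynomials account for at most $T^2$ inclusions. By (3) and $D_{h+1}\le2^{3m+1}D_h$, the total number of inclusions is at most

$$T^2+3T^4\Big(D_1+\sum_{h\ge1}D_{h+1}\frac{4C^3}{2^hD_h}\Big)=O(T^4).$$

Multiplying by the block size proves b). ■

### 5.2 The cutting plane method

Let $c=1/(3m)$ and $\mu=c/(4m)$. Let $T$ be the least prime with

$$T\ge\frac4c\,\ln\big(2(d+1)(4/\varepsilon)^{d+1}\big).$$

Then $T=O(\log(1/\varepsilon))$.

**Scheduled cutting plane method**

Step 1. *Initialization:* Set $w\equiv1$ on $Q=X\times[-1,1]$. Perform Steps 2 and 3 for $t=0,\dots,T-1$.

Step 2. *Choose the point:* Take $y_t=(x_t,v_t)\in Q$ such that every closed halfspace containing $y_t$ carries at least a fraction $c$ of the weight. A centerpoint will do.

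Step 3. *Examine:* Evaluate at $x_t$ the pieces of the set $S_t$ given by Lemma 5.

- If some $r_j(x_t)<v_t$, set $w=0$ strictly above the tangent plane returned for $r_j$.
- Otherwise accept $t$. Round $v_t$ up to a multiple $\bar v_t$ of $\varepsilon/2$, and halve $w$ on $\{v\le\bar v_t\}$.

Step 4. *Output:* Take the $\lceil cT/4\rceil$ accepted times with the largest $v_t$, and return a centerpoint $(\hat x,\hat v)$ of their points $y_t$, counted with multiplicity.

**Lemma 6** *At least $cT/4$ accepted times satisfy $v_t\ge f^*-\varepsilon$.*

**Proof:** Both branches of Step 3 at least halve $w$ on a closed halfspace containing $y_t$. So the final total weight is at most $2(1-c/2)^T\le2e^{-cT/2}$.

Consider the cone with base $X\times\{-1\}$ and apex $(x^*,f^*)$, where $x^*$ is a maximizer. It lies on or below the graph of $f$. Its part $K$ with $v>f^*-\varepsilon/2$ has volume at least $(\varepsilon/4)^{d+1}/(d+1)$. No cut removes a point of $K$, and an accepted time with $v_t<f^*-\varepsilon$ does not change $w$ on $K$.

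If $g$ is the number of the other accepted times, then $2^{-g}\operatorname{vol}K\le2e^{-cT/2}$. By the choice of $T$, this gives $g\ln2\ge cT/4$. ■

**Theorem 4** *Let $d$ be fixed, let the $n$ pieces be concave on $\mathbb R^d$, and let $0\le f\le1$ on $X$. The scheduled cutting plane method is deterministic, makes $O(n+\log^4(1/\varepsilon))$ evaluations, and returns $\hat x\in X$ with $f(\hat x)\ge f^*-\varepsilon$.*

**Proof:** The number of evaluations is bounded by Lemma 5 b). By Lemma 6, Step 4 is well defined and all the points it uses have $v_t\ge f^*-\varepsilon$. A centerpoint lies in their convex hull, so $\hat x\in X$ and $\hat v\ge f^*-\varepsilon$.

Suppose that $r_j(\hat x)<\hat v$ for some $j$. Then some closed halfspace $H$ contains $(\hat x,\hat v)$ and lies strictly above the graph of $r_j$. By the centerpoint property, $H$ contains $y_t$ for at least $cT/(4m)=\mu T$ accepted times. By Lemma 5 a), one of these times has $j\in S_t$. Its acceptance means that $v_t\le r_j(x_t)$, which contradicts $y_t\in H$. Hence $f(\hat x)\ge\hat v$. ■

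**Corollary 1** *Let $d$ be fixed. A linear program with $d$ variables and $n$ read-only constraints, with integer coefficients bounded by $W\ge2$, can be solved exactly and deterministically in time $O(n)+(\log W)^{O(1)}$, with $(\log W)^{O(1)}$ words of workspace.*

**Proof:** Let $L=\lceil\log_2W\rceil$. We first implement the method for affine pieces with $O(L)$-bit coefficients and $\varepsilon$ a power of two with $\log(1/\varepsilon)=O(L)$.

Up to null sets, the support of $w$ consists of at most $T+1$ polytopes on which $w$ is constant. Their facets come from the pieces, from $Q$ and from the rounded levels, so their vertices have $O(L)$ bits. Triangulate them without new vertices, and concentrate the weight of each simplex at its centroid. A closed halfspace containing the centroid of a simplex contains more than one third of its volume [Grü60]. So a centerpoint of these point masses is a valid choice in Step 2.

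In fixed dimension, the subsets of a finite set that are cut off by halfspaces can be listed in polynomial time. This suffices to update the levels in Lemma 5. It also yields a centerpoint, as a vertex of the intersection of the convex hulls of those subsets that carry more than a fraction $1-1/m$ of the mass. Such a vertex has $O(L)$ bits. Thus each evaluation takes $O(1)$ word operations, and everything else takes $L^{O(1)}$ time and space.

Next we maximize an envelope of such pieces exactly over a box, by the usual perturbation and rounding [GLS88]. The vertices of its graph have $O(L)$-bit coordinates. Add $\sum_i\tau^ix_i$ to all the pieces, for a sufficiently small $\tau=2^{-O(L)}$. One of the original optimal vertices becomes the unique optimum, and every other vertex loses at least $2^{-O(L)}$. Every point of the graph is a convex combination of vertices. So, after rescaling, Theorem 4 with $\varepsilon=2^{-O(L)}$ gives a point close enough to recover the optimum by continued fractions.

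Finally, consider the problem of maximizing $a_0\cdot x$ subject to $a_j\cdot x\le b_j$. By Cramer's rule, a box of radius $2^{O(L)}$ contains a feasible point if there is one, and an optimal point if there is one. Feasibility is decided by maximizing $\min_j(b_j-a_j\cdot x)$ over this box. Boundedness is decided by testing in the same way the system $a_j\cdot x\le0$, $a_0\cdot x\ge1$.

If an optimum exists, some optimal dual solution has $\ell_1$-norm less than a known $M=2^{O(L)}$. The maximizers in the box of

$$a_0\cdot x+M\min\{0,\min_j(b_j-a_j\cdot x)\}$$

are then optimal solutions. Each piece of these envelopes is generated from one constraint in constant time. ■

## 6 Conclusions

A line search on a lower envelope does not have to pay for all the pieces at every digit of precision. When $\varepsilon$ is small and $\log(1/\varepsilon)$ is small compared with $n$, its deterministic cost in the oracle model is asymptotically $(\sqrt p+\sqrt q)^2$ evaluations. This lies between one and two passes, whatever the number of break points. For integer lines, the method is exact and keeps the constant workspace of the radar method. A bounded number of passes also suffices in every fixed dimension once $n\ge\log^4(1/\varepsilon)$.

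These are worst-case results, and we report no numerical test. The additive terms have large constants, so a practical gain should be expected only for very many pieces. We do not know whether the exponent $4$ in Theorem 4 can be lowered to $1$, nor what the optimal leading constant is for $d\ge2$.
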